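# Distribution-Free Perturbation Analysis of Discontinuous Stochastic Hybrid Systems with Stationary Inputs

Claude

*Autonomous unpublished manuscript*

*Infinitesimal Perturbation Analysis (IPA) estimates performance gradients in Stochastic Hybrid Systems (SHS) without knowledge of the input distributions, but it is generally biased when the sample function is discontinuous. We determine exactly when an unbiased estimator exists if the inputs are known to be stationary. The setting is a finite-horizon cost, a scalar parameter, and an automaton of arbitrary structure with a subanalytic sample function. The inputs are mutually independent, stationary and piecewise constant, and satisfy an integrability condition. We construct an estimator that replays the recorded inputs with shifted time origins at the nominal parameter, and we prove a dichotomy. Either this estimator is unbiased at almost every parameter value under every such input law, or no estimator based on a finite record has this property and the lower bounds of nonparametric density estimation apply. We establish the first alternative for two systems in which IPA can be biased: a switched system with random control delays and noise bounded away from zero, and a discrete event system of arbitrary logic with the speed of one input stream as parameter. In both, the variance is finite under moment conditions, together with a bound on the delays if the switched system has an unstable mode.*

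**Keywords:** Stochastic Hybrid System, Perturbation Analysis, Stationary Process, Unbiased Estimation

## 1. Introduction

The appeal of Infinitesimal Perturbation Analysis (IPA) for on-line optimization is that it needs a model of the system but none of the noise. The sample function is differentiated along an observed trajectory, and the result is unbiased if this function is Lipschitz continuous with an integrable constant. In Discrete Event Systems (DES), changes in the order of events often destroy continuity [11]. This led to stochastic flow models [4] and to the IPA framework of Cassandras, Wardi, Panayiotou and Yao [5] for Stochastic Hybrid Systems (SHS) of arbitrary structure. Continuity remains the essential hypothesis of that framework, and it fails easily. It suffices that a trajectory may touch a guard and turn back. In particular, it fails for the switched system with control delays in [5], where the question of unbiasedness was left aside.

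Several methods handle discontinuities. They include smoothed perturbation analysis [9, 12], generalized likelihood ratios [16], estimators based on the Leibniz rule [14, 17], and gradient estimation by probabilistic inference [2]. These use the probability law of the inputs. One can also inject noise with a known law, as in [10], but the estimator is then unbiased for a modified objective. This leaves open the question of which discontinuous systems admit an estimator that is both unbiased and distribution-free.

Some assumption on the inputs is unavoidable: if all laws are allowed, point masses force the estimator to be the sample derivative. We assume stationarity. Given a stationary input up to a translation of time, the position of the time origin is uniformly distributed, whatever the law may be. The input therefore contains a continuous random variable whose distribution is known. Any discontinuity that moves when the input is shifted can be accounted for by integrating over this variable.

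Our main result is that this device is complete. For subanalytic sample functions and independent stationary inputs satisfying an integrability condition, the resulting estimator is unbiased under all such laws, at almost every parameter value, *whenever any estimator is*. Otherwise, estimating the gradient is at least as hard as estimating a density at a point.

The closest earlier work is that of Konstantopoulos and Zazanis [13] and Brémaud and Lasgouttes [3]. They used stationarity, through Palm inversion, to differentiate expectations of discontinuous functions of the workload of a G/G/1 queue. There the discontinuity lies in the cost, whereas here the trajectory itself may jump as the parameter varies. Our estimator can be viewed as smoothed perturbation analysis in which one conditions on the orbit of the input under time shifts. That continuous-time observation can improve on nonparametric rates is known from density estimation [6]. To our knowledge, the general estimator and the dichotomy are new.

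Section 2 presents the framework and the main theorem. Section 3 treats the switched system of [5], two versions of which fall on opposite sides of the dichotomy. Section 4 treats DES driven by stationary event streams, including systems with hard deadlines.

## 2. A General Framework for Perturbation Analysis with Stationary Inputs

Let the parameter $\theta$ range over a bounded open interval $\Theta$. The system is driven by $m\ge1$ inputs $w=(w_1,\ldots,w_m)$. The input $w_i$ consists of a locally finite set of *epochs* in $\mathbb R$ and a right-continuous function $w_i(t)\in Z_i$ that is constant between epochs. Its values are called *marks*. Thus, an input may represent a piecewise constant rate or a stream of marked events. A vector $\xi\in Z_0$ holds any further randomness, such as a list of delays. The sets $Z_0,\ldots,Z_m$ are bounded and subanalytic. Throughout, "subanalytic" means globally subanalytic [8].

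The sample function $\mathcal L(\theta,\xi,w)$ depends on $w$ only through its values on $[0,T]$ and its epochs in $(0,T]$. Let $N$ be the total number of these epochs, and set $J(\theta)=E[\mathcal L(\theta,\xi,w)]$.

**Assumption A1:** *When the number of epochs of each input is fixed, $\mathcal L$ is a bounded subanalytic function of $\theta$, $\xi$, the epochs and the marks.*

No continuity is required. Consider a hybrid automaton with finitely many modes and with exogenous, endogenous and induced events as in [5]. Suppose that its vector fields, clock rates and cost rates are analytic near a compact set containing the states, parameters and marks. Suppose also that its guards, resets and initial timer values are subanalytic, and that the number of events is bounded in terms of $N$. Then **A1** holds, since the flows are restricted analytic functions and each event time is defined from the preceding ones by a first-order formula.

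We call a set or function *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$, which contains all subanalytic sets. We use the following standard facts.

* **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is continuous and monotone on each of finitely many such pieces. The number of pieces is uniformly bounded in a definable family [8].
* **(O2)** Definable sets decompose into finitely many connected $C^1$ cells, on which a given definable function can be taken to be $C^1$. A bounded definable function extends continuously from either side to the cells of codimension one, outside a set of smaller dimension. A definable family of nonempty sets has a definable selection [8].
* **(O3)** If $f(y,s)$ is bounded and subanalytic, its integral over $s$ in a bounded box is a definable function of $y$ [7].

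Let $\kappa(n)$ be the supremum of $\sup_\theta|\mathcal L|$ plus the total variation of $\mathcal L$ in $\theta$, taken over all $(\xi,w)$ with $N\le n+2m$. It is finite by (O1).

**Assumption A2:** *The random elements $\xi,w_1,\ldots,w_m$ are independent, each $w_i$ is stationary, and $E[\kappa(N)]<\infty$.*

A law satisfying **A2** is called *admissible*. It need not have a density, a Markov property, or any mixing property. Jointly stationary dependent signals may be grouped into a single input. We call an estimator $H$ *distribution-free unbiased* if, under every admissible law, $H(\theta)$ is integrable and $E[H(\theta)]=J'(\theta)$ for almost every $\theta$. An exceptional set must be allowed, since $J$ need not be differentiable everywhere.

### 2.1. Time-Shift Perturbation Analysis

For $s\in\mathbb R^m$, let $S_s$ shift each input separately, so that $(S_sw)_i(t)=w_i(t+s_i)$. Every admissible law is invariant under every $S_s$. For a fixed realization, write

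$$L(\theta,s)=\mathcal L(\theta,\xi,S_sw).$$

This function is bounded and subanalytic on bounded boxes.

Call $(\theta,s)$ *critical* if, near this point, the discontinuities of $L$ form a $C^1$ hypersurface $h=0$ with $\nabla h\ne0$, to which $L$ extends continuously from the two sides with different values. Typically, $h$ is the difference of two event times, or the distance of a turning point of the trajectory from a guard. A critical point is of *type $i$* if $i$ is the first index with $h_{s_i}\neq0$, where subscripts denote partial derivatives. It is *locked* if $h_{s_i}=0$ for all $i$.

Fix any $\delta>0$ and let $e_1,\ldots,e_m$ be the unit vectors. Our estimator is

$$G(\theta)=\frac1\delta\int_0^\delta L_\theta(\theta,re_1)\,dr+\frac1\delta\sum_{i=1}^m\ \sum_{r}\frac{h_\theta}{h_{s_i}}\Big[L(\theta,r^+e_i)-L(\theta,r^-e_i)\Big].\tag{1}$$

The inner sum runs over the finitely many $r\in(0,\delta)$ for which $(\theta,re_i)$ is of type $i$. We set $G=0$ where (1) is undefined. All these objects are definable for fixed numbers of epochs, hence measurable.

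The first term of (1) is an average of ordinary IPA derivatives. The second records the jumps of the cost as an input is slid along the time axis. The weights $h_\theta/h_{s_i}$ are ratios of state and event time derivatives of the kind computed in [5]. Evaluating $G$ requires $\xi$, a record of the inputs on $[0,T+\delta]$, and replays of this record at the nominal $\theta$. The number $\delta$ is not a smoothing bandwidth: the next theorem shows that the mean of $G$ does not depend on it.

Define the signed measure of expected locked jumps by

$$\mu(A)=E\Bigg[\sum_{\theta\in A:\ (\theta,0)\text{ locked}}\big(L(\theta^+,0)-L(\theta^-,0)\big)\Bigg].\tag{2}$$

The *jump measure* of a function $F$ of bounded variation gives mass $F(\theta^+)-F(\theta^-)$ to each point $\theta$. We write $D$ for distributional derivatives and $\|\cdot\|$ for the total variation norm.

**Theorem 2.1:** *Under **A1**–**A2**, $J$ has bounded variation, $\int_\Theta E|G(\theta)|\,d\theta\le E[\kappa(N)]$, and*

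$$DJ=E[G(\theta)]\,d\theta+\mu.\tag{3}$$

*Moreover, the expected jump measure of $\theta\mapsto\int_{(0,\delta)^m}L(\theta,s)\,ds$ is $\delta^m\mu$.*

**Proof:** The variation of $J$ is at most $E[\kappa(N)]$. Fix a realization and put $Q=(0,\delta)^m$. By (O1), the variation of $L$ along lines parallel to the axes is uniformly bounded, so $L\in BV(\Theta\times Q)$. By (O2), $L$ is $C^1$ outside finitely many manifolds of dimension at most $m$, and its jump set agrees with the set $\Sigma$ of critical points up to an $\mathcal H^m$-null set. The Cantor part of a $BV$ derivative vanishes on sets of $\sigma$-finite $\mathcal H^m$ measure. The structure theorem for $BV$ functions [1, Sections 3.7–3.9] therefore gives

$$DL=\nabla L\,d\theta\,ds+(L^+-L^-)\frac{\nabla h}{|\nabla h|}\,\mathcal H^m|_\Sigma ,$$

where $L^\pm$ are the limits from the sides $\pm h>0$.

On points of type $i$, the $\theta$-component of the second term is $h_\theta/h_{s_i}$ times its $s_i$-component. By the slicing theorem [1, Theorem 3.108], the jump part of a partial derivative is obtained by summing the one-dimensional jumps along each line in that direction and integrating over the lines. Apply this in direction $s_i$ to the points of type $i$, and in direction $\theta$ to the locked points. Writing $[L]_{s_i}$ and $[L]_\theta$ for the one-dimensional jumps, we get, for $\varphi\in C_c^1(\Theta)$,

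$$\begin{aligned}-\int_Q\!\int_\Theta\varphi'L\,d\theta\,ds={}&\int_\Theta\varphi\int_QL_\theta\,ds\,d\theta\\&+\sum_{i=1}^m\int_\Theta\varphi\int_{(0,\delta)^{m-1}}\sum_{s_i:\text{ type }i}\frac{h_\theta}{h_{s_i}}[L]_{s_i}\,ds_{-i}\,d\theta\\&+\int_Q\ \sum_{\theta:\text{ locked}}\varphi(\theta)[L]_\theta\,ds .\end{aligned}\tag{4}$$

These terms come from mutually singular parts of $D_\theta L$. With $\varphi$ replaced by $1$ and absolute values taken inside, their sum is thus at most $\int_Q\kappa(N(S_sw))\,ds$, which has mean $\delta^mE[\kappa(N)]$. Hence Fubini's theorem applies. Taking expectations, using invariance under $S_s$ and dividing by $\delta^m$ gives (3) and the bound on $G$.

The first two lines on the right of (4) define absolutely continuous measures on $\Theta$. The locked set in $\Theta\times Q$ is a finite union of connected $C^1$ cells. Those of dimension less than $m$ carry no mass. On those of dimension $m$, the tangent space is orthogonal to the $\theta$-axis, so $\theta$ is constant. The last line of (4) therefore defines a measure with finite support. It is the jump measure of $\int_QL\,ds$, and its mean is $\delta^m\mu$. ■

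### 2.2. Unbiasedness

By (3), only locked jumps can cause bias. They need not do so, since they may cancel or occur only at isolated values of $\theta$. We now give the exact criterion, which involves no probability.

Choose a "rest" mark in each $Z_i$, $i\ge1$. A *block* of length $\ell>T$ is an input with epochs at $0$ and $\ell$, no epochs outside $[0,\ell]$, and the rest mark outside $[0,\ell)$. Let $z=(z_0,\ldots,z_m)$, where $z_0\in Z_0$ and $z_i$ is a block for input $i$. Define

$$F_\ell(\theta,z)=\int_{(-T,\ell)^m}\mathcal L\big(\theta,z_0,S_s(z_1,\ldots,z_m)\big)\,ds.\tag{5}$$

By (O3), $F_\ell$ is definable for fixed numbers of epochs. Let $A_\ell(z)$ be the finite set of $\theta$ with $F_\ell(\theta^+,z)\ne F_\ell(\theta^-,z)$.

We say that the system has a *moving jump* if, for some $\ell$, some $i\in\{0,\ldots,m\}$ and some fixed value of the other components $z_{-i}$, the set $\bigcup_{z_i}A_\ell(z)$ is uncountable. A *record of length $n$* consists of the inputs on $[0,n]$ and $n$ independent copies of $\xi$.

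**Theorem 2.2:** *Suppose that **A1** holds.*

*(a) If there is no moving jump, then $G$ is distribution-free unbiased. Under any admissible law for which $J$ is continuous, $J$ is absolutely continuous.*

*(b) If there is a moving jump, then no estimator based on a record of fixed finite length is distribution-free unbiased. More precisely, there are an interval $I\subset\Theta$ and countably many admissible laws $P_q$, indexed by smooth densities $q$ on $I$, under which $N$ is bounded and the cost $J_q$ is absolutely continuous on $I$. For almost every $\theta\in I$, no such estimator is unbiased for $J_q'(\theta)$ under all $P_q$. Furthermore, for each integer $\beta\ge1$ there are $R<\infty$ and $c=c(\theta,\beta)>0$ such that every estimator $H_n$ based on a record of length $n$ satisfies*

$$\sup_{\|q\|_{C^\beta}\le R}E_q\big|H_n-J_q'(\theta)\big|\ge c\,n^{-\beta/(2\beta+1)}.\tag{6}$$

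The definition of a moving jump varies one component at a time. The next lemma shows why this suffices.

**Lemma 2.1:** *Let $z_0,\ldots,z_m$ be independent random elements of standard Borel spaces. Let $A(z)$ and $A^i(z_{-i})$ be countable subsets of $\mathbb R$ with Borel graphs, such that $A(z)\subset A^i(z_{-i})$ for every $i$. Then some deterministic countable set contains $A(z)$ w.p.1.*

**Proof:** By the Lusin–Novikov theorem, a random countable set with Borel graph can be enumerated by countably many random variables. The points that it contains with positive probability are atoms of these variables, so they form a countable set.

Let $B_k(z_k,\ldots,z_m)$ be the set of $\theta$ that lie in $A(z)$ with positive conditional probability given $z_k,\ldots,z_m$. Then $B_0=A$, and $B_{m+1}$ is deterministic and countable. Fix $z_{k+1},\ldots,z_m$. For every $z_k$, the set $B_k$ is contained in the countable set of points that lie in $A^k(z_{-k})$ with positive probability over $z_0,\ldots,z_{k-1}$. This countable set does not depend on $z_k$. By Fubini's theorem, each of its points outside $B_{k+1}$ belongs to $B_k$ with probability zero. Hence $B_k\subset B_{k+1}$ w.p.1 for each $k$. ■

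**Proof of Theorem 2.2(a):** Fix an admissible law. Let $w_i^\ell$ be the block that agrees with $w_i$ on $(0,\ell)$, and take $z=(\xi,w_1^\ell,\ldots,w_m^\ell)$. Let $\mu_\ell$ be the expected jump measure of $F_\ell(\cdot,z)$.

The sets $\bigcup_{z_i}A_\ell(z)$ are countable by hypothesis. Their graphs are countable unions of definable sets, hence Borel. By Lemma 2.1, $\mu_\ell$ is carried by a countable set.

For $s\in(0,\ell-T)^m$, the integrand in (5) equals $L(\theta,s)$. By Theorem 2.1 with $\delta=\ell-T$, this region contributes $(\ell-T)^m\mu$ to $\mu_\ell$. For the remaining $s$, passing to blocks adds at most $2m$ epochs, so the expected variation of the integrand is at most $E[\kappa(N)]$. Therefore

$$\Big\|\mu-\frac{\mu_\ell}{(\ell-T)^m}\Big\|\le\frac{(\ell+T)^m-(\ell-T)^m}{(\ell-T)^m}\,E[\kappa(N)]\longrightarrow0$$

as $\ell\to\infty$ through the integers. Thus $\mu$ is also carried by a countable set. By (3), the absolutely continuous part of $DJ$ has density $E[G]$, so $J'=E[G]$ almost everywhere. If $J$ is continuous, then $DJ$ has no atoms and $\mu=0$. ■

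**Proof of Theorem 2.2(b):** We embed a density estimation problem in the system.

*1. A curve of jumps.* For some fixed number of epochs in $z_i$, the union in the definition of a moving jump is infinite. Being definable, it contains an interval $I$. By (O2), there is a definable selection $z_i(y)$, $y\in I$, such that the bounded definable function

$$F(\theta,y)=F_\ell(\theta,z_i(y),z_{-i})$$

has a jump $\Delta(y)\ne0$ at $\theta=y$. This function is $C^1$ outside finitely many curves and points. After shrinking $I$, it is $C^1$ on $I^2$ off the diagonal. By (O1), $F_\theta$ is integrable on $I^2$.

*2. The laws.* Put $p=\ell+T$, and let $Y_k$, $k\in\mathbb Z$, be independent with density $q$ on $I$. Build input $j$ from blocks starting at the times $U_j+kp$, where the phases $U_j$ are independent and uniform on $[0,p)$. Its blocks all equal $z_j$ if $j\ne i$, and are $z_i(Y_k)$ if $j=i$. If $i=0$, let the copies of $\xi$ be $z_0(Y_k)$. Otherwise let $\xi=z_0$.

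This law is admissible, with bounded $N$. Almost surely, a window of length $T$ meets just one block of each input, so

$$J_q(\theta)=p^{-m}\int_IF(\theta,y)q(y)\,dy.$$

By dominated convergence and Fubini's theorem, $J_q$ is absolutely continuous on $I$, with

$$J_q'(\theta)=p^{-m}\Big[\int_IF_\theta(\theta,y)q(y)\,dy+\Delta(\theta)q(\theta)\Big]\quad\text{a.e.}\tag{7}$$

Fix a smooth $\psi$ supported in $[-1,1]$, with $|\psi|\le1$, $\int\psi=0$ and $\psi=1$ on $[-\frac18,\frac18]$. We use the densities

$$q(y)=|I|^{-1}\big[1+\eta\,\psi((y-y_0)/\varepsilon)\big],$$

where $\eta\in[0,1]$, $y_0$ and $\varepsilon$ are rational and $[y_0-\varepsilon,y_0+\varepsilon]\subset I$. Let $q_0$ be the uniform density.

For almost every $\theta\in I$, equation (7) holds for all these densities and $F_\theta(\theta,\cdot)$ is integrable. Fix such a $\theta$ and take $|y_0-\theta|<\varepsilon/8$. Then, as $\varepsilon\to0$,

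$$J_q'(\theta)-J_{q_0}'(\theta)=\frac{\eta}{p^m|I|}\big(\Delta(\theta)+o(1)\big),\tag{8}$$

where the $o(1)$ term does not depend on $\eta$.

*3. No unbiased estimator.* A record of length $n$ is a function of the phases and of a fixed set of $k=O(n)$ of the variables $Y_j$. Their likelihood ratio under $q$ relative to $q_0$ is at most $2^k$, and it tends to $1$ almost surely as $\varepsilon\to0$. Hence $E_q[H]\to E_{q_0}[H]$ for every estimator $H$ integrable under $q_0$. With $\eta=1$, equation (8) shows that $H$ cannot be unbiased for all $q$. This is the obstruction found by Rosenblatt [18] for density estimators. Since the family is countable, no estimator is distribution-free unbiased.

*4. The rate.* Take $\eta=\varepsilon^\beta$, so that $\|q\|_{C^\beta}$ stays bounded. The $\chi^2$-divergence of $q$ from $q_0$ is at most $2\varepsilon^{2\beta+1}/|I|$. Choose $\varepsilon$ comparable to a sufficiently small multiple of $n^{-1/(2\beta+1)}$. The two laws of the record are then at total variation distance at most $1/2$. By the two-point inequality [19, Chapter 2], the mean absolute error under one of them is at least a quarter of the absolute value of (8). This gives (6). ■

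For a single input, the estimator is also essentially unique. The argument is an elementary form of Livšic's use of periodic orbits [15].

**Proposition 2.1:** *Let **A1** hold with $m=1$. Let $H(\theta,\xi,w)$ be a jointly measurable, distribution-free unbiased estimator that uses the input on a fixed bounded interval. Then, under every admissible law and for almost every $\theta$,*

$$\frac1n\int_0^n(H-G)(\theta,\xi,S_sw)\,ds=O_P(1/n).$$

**Proof:** We may assume that $W=H-G$ uses the input on $[0,T_1]$, with $T_1>T$. Repeating a block $z_1$ of length $\ell$ with period $\ell+T_1$ and uniform phase, with $\xi$ fixed, gives an admissible law. By Theorem 2.2, both estimators are unbiased under it. Hence, for almost every $\theta$,

$$\int_{-T_1}^{\ell}W(\theta,\xi,S_sz_1)\,ds=0,$$

with absolute convergence. Take $z_1=w^{n+T_1}$. By Fubini's theorem, for almost every $\theta$ this identity holds w.p.1 for all $n$.

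Split the integral at $0$ and $n$. The first part does not depend on $n$. The middle part is $\int_0^nW(\theta,\xi,S_sw)\,ds$. The last part is a fixed, almost surely finite function of $(\xi,S_nw)$, so its law does not depend on $n$. The middle part is therefore bounded in probability. ■

In particular, whenever the time average of $G$ obeys a central limit theorem, that of $H$ obeys the same one.

### 2.3. Systems That Remember Their Initial State

Locked jumps occur when the system has forgotten when it was started, or when the input has hardly changed since then. For nondegenerate noise, the next result makes this precise in any dimension. Take $m=1$, let $t_1<t_2$ be the first two positive epochs, and suppose the following.

1. The automaton is time-invariant and $\mathcal L$ is the integral of a bounded cost rate. The state starts at a fixed $x_0\in\mathbb R^d$. In the initial mode and near $x_0$, there are no transitions, the cost rate is continuous, and $\dot x=f(x)+w(t)$ with $f\in C^2$.
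2. Let $V(\theta,y,t)$ be the cost accumulated up to time $t$ from an initial state $y$ near $x_0$. It satisfies **A1** with $(y,t)$ among its variables. For all $\theta,t,\xi,w$, the set of $y$ for which $V(\cdot,y,t)$ jumps at $\theta$ has Lebesgue measure zero.
3. Given the epochs and the marks from $t_2$ on, the pair $(w(0),w(t_1))$ has a density.

Condition 2 allows arbitrary jumps, provided that their locations depend on the initial state.

**Proposition 2.2:** *Under **A1**–**A2** and conditions 1–3, there is a $t_0>0$, depending only on the system, such that*

$$\|\mu\|\le E\big[\kappa(N)\,\mathbf 1[t_2\ge t_0]\big].$$

*In particular, if $t_2<t_0$ w.p.1, then $J$ is absolutely continuous and $E[G]=J'$ almost everywhere.*

**Proof:** Take $t_0<T$ so small that the state stays near $x_0$ until $t_0$. Condition on $\xi$, the epochs and the later marks, and suppose that $t_2<t_0$. Keep the input fixed, start the system at time $s$, and let $y(s)$ be its state at $t_2$. Then

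$$y'(0)=-v,\qquad v=\Phi\cdot\big(f(x_0)+w(0)\big),$$

where $\Phi$ is the Jacobian of the flow over $[0,t_2]$. With $y=y(0)$, the variational equations give

$$\frac{\partial y}{\partial w(0)}=O(t_0),\qquad\frac{\partial y}{\partial w(t_1)}=(t_2-t_1)\big(\mathrm{Id}+O(t_0)\big),$$

$$\frac{\partial v}{\partial w(0)}=\mathrm{Id}+O(t_0),\qquad\frac{\partial v}{\partial w(t_1)}=O\big((t_2-t_1)^2\big).$$

The Schur complement of $\partial y/\partial w(t_1)$ is $\mathrm{Id}+O(t_0)$. For small $t_0$ the Jacobian is thus nonsingular, and $(y,v)$ has a conditional density.

Near $s=0$, the function $L(\theta,s)$ is a continuous term plus $V(\theta,y(s),T+s-t_2)$, where $V$ is driven by $S_{t_2}w$. For each rational $t$, around almost every $y$, the jumps of $V(\cdot,y,t)$ lie on finitely many disjoint $C^1$ graphs $\theta=\phi(y)$. Moreover, $\nabla\phi\neq0$ almost everywhere. Otherwise $\phi$, being definable, would be constant on a ball, contrary to condition 2.

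A locked point $(\theta,0)$ lies on a jump curve $\theta=\gamma(s)$ with $\gamma'(0)=0$. Since $V$ is Lipschitz in $t$, these jumps persist for $s$ near $0$ when $T+s-t_2$ is replaced by a fixed nearby rational. Hence, w.p.1, $\gamma(s)=\phi(y(s))$ for one of the graphs, and $\nabla\phi(y)\cdot v=0$. This has probability zero. Only the event $t_2\ge t_0$ therefore contributes to (2). ■

## 3. A Switched System with Random Control Delays

We consider the system of [5, Section 3], with a single input $\lambda(t)$. It operates in cycles, each starting at $x=0$. During the *rise*, $\dot x=ax+\lambda(t)$, and a switching command is issued when $x$ first reaches $\theta$. After the command, the rise ends at the first of three events: the delay $\omega_k$ of the current cycle expires, $x$ returns to $0$, or $x$ falls below a safety level $b$ after having reached it. During the *descent*, $\dot x=\lambda(t)-u$ until $x=0$. The cost is

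$$\mathcal L=\int_0^T\big(c_0-x(t)+C_0\mathbf 1[x(t)\ge b]\big)\,dt.$$

The closure of $\Theta$ lies in $(0,b)$. The marks lie in a compact subanalytic subset of $(-\infty,u)\setminus\{0\}$, with minimum $\lambda_-$ and maximum $\lambda_+$. At most a fixed number $K$ of cycles start within the horizon. The delay vector $\xi=(\omega_1,\ldots,\omega_K)\in[0,\bar\omega]^K$ has an arbitrary law. Assumption **A1** holds.

To see that IPA can be biased, take $a=0$, $u=b=2$, $T=1$, zero delays and $\Theta=(\frac34,1)$. Let $\lambda$ alternate between $1$ and $-1$ on unit intervals, with uniform phase. At most one command is issued, say at time $\tau$, and its descent does not end before $T$. Up to a term independent of $\theta$, we have $\mathcal L=((1-\tau)^+)^2$.

Let $r$ be the time to the first epoch. If $\lambda(0)=1$, a command occurs only when $r\ge\theta$, and then $\tau=\theta$. If $\lambda(0)=-1$, a command within the horizon occurs at $\tau=2r+\theta$. Integrating over $r$ gives

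$$J'(\theta)=-\tfrac74(1-\theta)^2,\qquad E[\mathcal L_\theta]=-\tfrac54(1-\theta)^2.$$

In (1) there is one critical shift in each period of length $2$, with $h_\theta/h_s=1$ and jump $-(1-\theta)^2$. It supplies exactly the missing $-\frac12(1-\theta)^2$.

### 3.1. Time-Shift Perturbation Analysis

We keep $\lambda$ fixed and start the system at time $s\in(0,\delta)$. Let $t_1,\ldots,t_n$ be the epochs in $(0,T+\delta]$, and hold $\lambda$ constant afterwards. We follow the first $K$ cycles up to a fixed time $T^*$, large enough that any descent begun before $T+\delta$ has ended. Later event times are replaced by $T^*$. Constants $C$ depend only on the system and on $\delta$. Put

$$X(t,\sigma)=\int_\sigma^te^{a(t-r)}\lambda(r)\,dr,\qquad M(t)=\int_0^t\big(u-\lambda(r)\big)\,dr.$$

Consider a cycle with start $\sigma$, command time $\tau$, delay $\omega$, end of rise $\rho$, and end $\sigma^+$. Then $x(t)=X(t,\sigma)$ during the rise, $x(t)=M(\sigma^+)-M(t)$ during the descent, and

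$$M(\sigma^+)=M(\rho)+X(\rho,\sigma).\tag{9}$$

**Lemma 3.1:** *For every $\theta$, the function $L$ is continuous at $(\theta,s)$ for all but finitely many $s\in(0,\delta)$.*

**Proof:** Call $(\theta,\sigma)$ *exceptional* if $X(t_j,\sigma)\in\{0,\theta,b\}$ for some $j$. Between epochs,

$$X_\sigma=-e^{a(t-\sigma)}\lambda(\sigma)\neq0.$$

Each $\theta$ therefore has finitely many exceptional $\sigma$.

At a nonexceptional point, $\sigma$ is not an epoch, and every passage through a level $y\in\{0,\theta,b\}$ during the rise occurs between epochs. Its velocity is nonzero. Otherwise the state would be at an equilibrium of a scalar autonomous equation, so it would already have been at $y$ at the preceding epoch, or at rest at time $\sigma$. Both are excluded. Thus each passage time $t$ is locally $C^1$ in $(\theta,\sigma)$, with

$$\frac{\partial t}{\partial\sigma}=\frac{e^{a(t-\sigma)}\lambda(\sigma)}{ay+\lambda(t)}\ne0.\tag{10}$$

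The time $\rho$ is the minimum of $\tau+\omega$ and two passage times, so it is continuous. By (9), so are $\sigma^+$ and the trajectory of the cycle.

Next we show that, for fixed $\theta$, the map $\sigma\mapsto\sigma^+$ is finite-to-one where $\sigma^+<T^*$. By (O1), it suffices to show that the right side of (9) is constant on no interval. Passing to a subinterval, we may assume that the rise always ends in the same way.

If it ends at a passage through $0$ or $b$, the claim follows from (10), since $M$ is strictly increasing. If $\rho=\tau+\omega$, the right side of (9) is

$$M(\tau+\omega)+\theta e^{a\omega}+\int_0^\omega e^{a(\omega-r)}\lambda(\tau+r)\,dr.$$

Its derivative with respect to $\tau$ is

$$\begin{aligned}B&=u-\lambda(\rho)+\sum_{\tau<t_j<\rho}e^{a(\rho-t_j)}\big(\lambda(t_j)-\lambda(t_j^-)\big)\\&=u-\lambda(\tau)+a\int_\tau^\rho e^{a(\rho-r)}\big(\lambda(r)-\lambda(\tau)\big)\,dr.\end{aligned}\tag{11}$$

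If $a=0$, then $B>0$. If $a\ne0$, then as long as $\tau$ and $\rho$ cross no epoch, the first line has the form $c_1+c_2e^{a\tau}$ with $c_1>0$. It thus has at most one zero. Together with (10) for $\tau$, this proves the claim.

By induction from $\sigma_1=s$, each cycle start $\sigma_k$ is a finite-to-one function of $s$ where $\sigma_k<T^*$. For all but finitely many $s$, none of these starts is exceptional, and the trajectory depends continuously on $(\theta,s)$. Since it equals $b$ only finitely often, the cost is continuous as well. ■

**Lemma 3.2:** *There is an integer $\alpha$, depending only on $K$, with the following property. Every line in $\Theta\times(0,\delta)$ parallel to an axis splits into at most $C(1+n)^\alpha$ points and intervals on which $L$ and all event times that occur are continuous and monotone. In particular, $\kappa(n)\le C(1+n)^\alpha$.*

**Proof:** The relevant times are $s$, $s+T$ and at most five times per cycle: the command, the two passages through $b$, and the ends of the rise and the descent. Specify which of these occur, their order, the interval between epochs that contains each, and how each rise ends. There are at most $C(1+n)^{5K+2}$ such specifications.

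On an interval between epochs, $\int_0^te^{-ar}\lambda(r)\,dr$, $M(t)$ and the primitives needed for the cost have closed forms with a bounded number of coefficients. Given a specification, the event times and $L$ therefore belong to a definable family that does not depend on $n$. The specification is correct if and only if its event times exist in the prescribed order and the resulting trajectory triggers no other transition. This amounts to $O(1+n)$ conditions from a fixed definable family, with a bounded number for each interval between epochs. By (O1), each specification contributes $O(1+n)$ pieces, so $\alpha=5K+3$ suffices. Since $L$ is uniformly bounded, the bound on $\kappa$ follows. ■

### 3.2. Unbiasedness and Variance

**Theorem 3.1:** *For the system above, let $\lambda$ be stationary and independent of the delays, with $E[N^\alpha]<\infty$. Then $J$ is absolutely continuous and $E[G(\theta)]=J'(\theta)$ for almost every $\theta$. If also $E[N^{2\alpha}]<\infty$ and*

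$$(e^{a\bar\omega}-1)(\lambda_+-\lambda_-)<u-\lambda_+,\tag{12}$$

*then $E[G(\theta)^2]$ is essentially bounded on $\Theta$. Condition (12) always holds when $a\le0$.*

**Proof:** The law is admissible by Lemma 3.2. By Lemma 3.1 and dominated convergence, $\int_0^\delta L(\theta,s)\,ds$ is continuous in $\theta$. Theorem 2.1 gives $\mu=0$ and the first assertion.

Under (12), the quantity $B$ is bounded above and bounded away from zero. For $a>0$ this follows directly from the second line of (11). For $a\le0$, that line equals $u$ minus a convex combination of values of $\lambda$.

Call a $C^1$ function $g(\theta,s)$ *steep* if

$$|g_s|\ge1/C\qquad\text{and}\qquad|g_\theta|\le C|g_s|.$$

Decompose $\Theta\times(0,\delta)$ into cells so that, on each open cell, the specification is constant, no start is exceptional, and the event times are $C^1$ and avoid the epochs. We claim that all event times before $T^*$ are steep on each open cell.

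The first start $\sigma_1=s$ is steep. Suppose that $\sigma$ is steep. Since $|X_\sigma|$ is bounded above and away from zero, $X(t,\sigma)-y$ is steep for each fixed $t$ and each $y\in\{0,\theta,b\}$. The gradient of a passage time is minus the gradient of this function divided by a bounded nonzero velocity. Passage times in the rise are therefore steep, and so is $\tau+\omega$.

The right side of (9) has gradient either $(u-\lambda(\rho))\nabla\rho$ or $B\nabla\tau+e^{a\omega}\nabla\theta$, so it is steep. Since $M'$ is bounded above and away from zero, $\sigma^+$ and the passage through $b$ in the descent are steep too. There are at most $K$ cycles, so the claim follows by induction.

The formulas for $x(t)$ now give

$$|L_\theta|\le C\sum_t|t_\theta|\le C\sum_t|t_s|,$$

where the sums run over the event times. These times are bounded. By Lemma 3.2, $\int_0^\delta|L_\theta|\,ds\le C(1+n)^\alpha$ for all but finitely many $\theta$. Thus, integration over the shift removes the small denominators in (10).

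It remains to bound the weights in (1). Apart from finitely many points, the critical set consists of $C^1$ arcs $s=\gamma(\theta)$ on which some $g=X(t_j,\sigma_k)-y$ vanishes, with $k$ the first exceptional cycle. The function $g$ is continuous at points of the arc and steep on an adjacent open cell. If $|\gamma'|$ exceeded the steepness constant at some point, then on a short subarc $g$ would change along $s=\gamma(\theta)+\varepsilon$ at a rate bounded away from zero, uniformly in small $\varepsilon>0$. Letting $\varepsilon\to0$ contradicts $g=0$ on the arc. Hence $|h_\theta/h_s|=|\gamma'|\le C$.

There are at most $C(1+n)^\alpha$ jumps, each bounded. Therefore $|G|\le C(1+n)^\alpha$ for all but finitely many $\theta$. Finally, $n$ is at most a sum of $\lceil1+\delta/T\rceil$ variables distributed as $N$. ■

Under the hypotheses of the second assertion, suppose that the input has a finite range of dependence. Averaging $G$ over $k$ consecutive windows, with independent delay vectors, then gives mean square error $O(1/k)$ at almost every $\theta$.

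In [5] it is noted that negative states can be prevented by setting $\dot x=0$ when $x=0$ and $\lambda<0$. This modification can place the system on the other side of the dichotomy. Take the numerical data used above, with marks $\{-1,1\}$ and rest mark $-1$. Let the block have length $2$, with $\lambda=1$ exactly on $[0,y)$, where $y\in\Theta$.

Every run started at $s\in(y-1,0)$ waits at zero until the block begins and then peaks at $y$. Its cost jumps by $-(1-y+s)^2$ at $\theta=y$. Almost no other $s$ has a jump there, so $F_2$ jumps by $-(1-y)^3/3$ at $\theta=y$. This is a moving jump. By Theorem 2.2(b), the modified system has no distribution-free unbiased estimator.

## 4. Discrete Event Systems with Time-Critical Tasks

We now apply the method to a DES directly, without a flow abstraction. The system is driven by $m$ event streams, whose marks consist of a label from a finite set and a bounded delay. Stream 1 is read at speed $\theta$, so that its epoch $t>0$ produces an event at time $t/\theta$. An epoch $t>0$ of any other stream produces an event at $t$ and may induce a second one at $t+d$, where $d$ is the delay in its mark. The closure of $\Theta$ lies in $(0,\infty)$. The horizon is $T_0$, and we take $T=T_0\max(1,\sup\Theta)$.

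The discrete state may be an *arbitrary* function of the ordered list of past events, identified by stream, index, label and whether they are induced. Ties are broken by a fixed rule. The cost consists of a bounded cost rate determined by the state, and a bounded charge per event determined by the state and the event. No commuting condition is imposed.

**Theorem 4.1:** *For such a DES, let the streams be independent and stationary, with $E[N^3]<\infty$. Then $J$ is Lipschitz continuous. For almost every $\theta$, the estimator (1) is unbiased and equals, w.p.1,*

$$G(\theta)=\frac1\delta\int_0^\delta L_\theta(\theta,re_1)\,dr+\frac1\delta\sum_r\tau(r)\big[L(\theta,r^+e_1)-L(\theta,r^-e_1)\big].\tag{13}$$

*The sum runs over the $r\in(0,\delta)$ at which an event of stream 1 coincides with an event of another stream within the horizon, or with the horizon itself, and $\tau(r)$ is the time of this coincidence. If $E[N^6]<\infty$, then $E[G(\theta)^2]$ is essentially bounded on $\Theta$.*

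**Proof:** There are at most $2N$ events. For a fixed order of the events and the horizon, $\mathcal L$ is affine in the event times. Thus $\mathcal L$ is semialgebraic and $|\mathcal L|\le C(1+N)$. As $\theta$ varies, the order changes $O((1+N)^2)$ times, and between changes $\mathcal L$ is affine in $1/\theta$. Hence $\kappa(n)\le C(1+n)^3$, and **A1**–**A2** hold.

A discontinuity of $L(\theta,s)$ requires two events to change order, or an event to cross an end of the horizon. The surfaces that depend on $\theta$ are given by

$$h=\frac{t-s_1}{\theta}-(t'+d-s_j)\quad(j\ge2),\qquad\text{or}\qquad h=\frac{t-s_1}{\theta}-T_0,$$

where $d=0$ for an event that is not induced. On each of them, $h_{s_1}=-1/\theta\neq0$ and

$$\frac{h_\theta}{h_{s_1}}=\frac{t-s_1}{\theta}=\tau.$$

All other surfaces have $h_\theta=0$, so they are not locked and contribute nothing to (1). Thus $\mu=0$, and Theorem 2.1 gives unbiasedness. Intersections of distinct surfaces have dimension less than $m$ and are missed by almost every line in direction $s_1$. By stationarity, (13) holds w.p.1 for almost every $\theta$.

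Let $n$ count the epochs in $(0,T+\delta]$. The sum in (13) has $O((1+n)^2)$ terms, each of size $O(1+n)$, and $|L_\theta|\le C(1+n)$. Hence $|G|\le C(1+n)^3$, which gives the Lipschitz and variance bounds. ■

As an example, let stream 2 carry tasks with their deadlines into a finite buffer. Let stream 1 carry service opportunities, each of which completes a task if one is present. Charge one unit per blocked task, and a penalty for each task still present when its deadline expires. The sample function is piecewise constant in the service speed $\theta$, so its IPA derivative is zero wherever it exists. The estimator (13) is unbiased and requires no estimates of instantaneous rates. The same holds for networks with priorities, blocking and abandonment driven in this way.

## 5. Conclusions

For subanalytic SHS with independent stationary inputs, continuity of the sample function is not what determines whether an unbiased, distribution-free gradient estimator exists. The exact condition is the absence of moving jumps. Under this condition, IPA supplemented by the jumps observed under time shifts is unbiased at almost every parameter value. When the condition fails, no estimator based on a finite record is unbiased for all admissible laws, and the lower bounds of density estimation apply.

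The method requires the inputs to be recorded and replayed, and our results concern finite horizons. We have proved finite variance only for the two applications. Natural next questions are a general criterion for finite variance, and extensions to long-run average costs and to inputs that are not piecewise constant.
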